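\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\is{\textsc{max independent set}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\IS{\mathrm{IS}}
\let\ge\geqslant
\let\le\leqslant

\title{\textbf{The sharp exponent of regular resolution and branch-and-bound for \is{}, in random graphs of large average degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse random graph of large average degree~$d$, exhaustive search solves \is{} in $\exp((\frac12+o_d(1))\,n\ln^2 d/d)$ steps. We prove matching lower bounds, with the same constant~$\frac12$, in two models. The first is regular resolution, when it certifies an upper bound within a constant factor of the optimum. The second is branch-and-bound with arbitrary choice of branching vertices, reuse of solved subproblems and splitting into components. Its evaluation function may be any monotone, vertex-Lipschitz upper bound that is not already a constant-factor approximation on smaller random graphs. The bounds extend from large constant degree up to dense graphs.
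\end{abstract}

\section{Introduction}

The \is{} problem asks for a largest set of pairwise non-adjacent vertices in a graph $G(V,E)$. The size of such a set is denoted by $\alpha(G)$. The simplest exact algorithm lists all independent sets. Bourgeois, Catellier, Denat and Paschos~\cite{bcdp} bound its average cost on $\G(n,p)$, for $p\to0$ and $d=np\to\infty$, by
\[
\exp\left(\left(\tfrac12+o(1)\right)\frac{n\ln^2d}{d}\right).
\]
They then add an evaluation function to the search and show that it makes the cost subexponential when $d\to0$. When $d\to\infty$, their bound for branch-and-bound is the bound for exhaustive search.

Actual solvers use much stronger evaluations, choose their branching vertices adaptively, and store solved subproblems. Their search is therefore a directed acyclic graph and not a tree. Exponential lower bounds for such methods on sparse random graphs go back to Chv\'atal~\cite{chvatal}, but they do not say whether these devices improve the exponent.

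\medskip\noindent
\textbf{Our contribution.} We show that, to first order as $d$ grows, they do not. We determine the exponent, including its leading constant, for regular resolution and for branch-and-bound with memory, from large constant degree up to dense graphs. For regular resolution, the bound to be certified must be within a constant, or slowly growing, factor of the optimum. For branch-and-bound, the evaluation must be monotone and vertex-Lipschitz, and must overestimate the optimum of smaller random graphs by a large factor. The Lov\'asz theta function qualifies, so every weaker evaluation is covered too. Both results follow from one theorem, proved in Section~\ref{sec:basic}.

\section{Preliminaries}

Throughout, $G$ is drawn from $\G(n,p)$ with $0<p=p(n)<1$, and
\[
d=np,\qquad L=\ln d,\qquad q=-\ln(1-p),\qquad \Phi=\frac{L^2}{2q}.
\]
Thus $\Phi\sim n\ln^2d/(2d)$ when $p\to0$. We always assume $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. An event holds \emph{w.h.p.} if its probability tends to~1 as $n\to\infty$. We write $N[M]$ for the set $M$ together with all its neighbours.

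A \emph{derivation} is a finite sequence of lines. Each line is labelled by a pair $(S,t)$ with $S\subseteq V$ and $t\ge0$, to be read as ``$\alpha(G[S])\le t$''. A line is either \emph{initial}, or it follows from earlier lines, its premises, by one of three rules:
\begin{itemize}
\item \emph{branching} on $v\in S$: infer $(S,t)$ from $(S\setminus\{v\},t)$ and $(S\setminus N[v],t-1)$;
\item \emph{weakening}: infer $(S,t)$ from $(S',t')$ if $S\subseteq S'$ and $t\ge t'$;
\item \emph{splitting}: infer $(S_1\cup S_2,t_1+t_2)$ from $(S_1,t_1)$ and $(S_2,t_2)$.
\end{itemize}
A line may be used any number of times. The first two rules are, in essence, those of~\cite{chvatal}.

An \emph{evaluation function} is a real graph parameter $\beta$ that vanishes on the graph with no vertices and satisfies
\[
\beta(H)\ge\alpha(H),\qquad \beta(H-v)\le\beta(H)\le\beta(H-v)+1.
\]
It need not be efficiently computable. A \emph{$\beta$-proof} of $\alpha(G)\le k$ is a derivation with integer values of $t$ that ends with $(V,k)$ and whose initial lines satisfy $\beta(G[S])<t+1$. All its lines are true statements. When $k=\alpha(G)$ we call it a $\beta$-proof of optimality.

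Consider an exact algorithm that bounds each subproblem $G[S]$ in one of four ways: by evaluating $\beta$, by branching on a vertex, by looking up a stored bound for a superset of $S$, or by adding up bounds for parts of $S$. Its run gives a $\beta$-proof of optimality with $O(1)$ lines per step. For ordinary branch-and-bound, label the node with partial solution $I$ and candidate set $S$ by $(S,\alpha(G)-|I|)$. The order in which nodes are explored plays no role.

For resolution we use the block encoding of~\cite{bis,regular}. Fix a partition of $V$ into $k$ \emph{blocks} $V_1,\dots,V_k$ whose sizes differ by at most one. The formula $\IS(G,k)$ has a variable $x_v$ for each vertex. Its clauses are $\bigvee_{v\in V_i}x_v$ for each block, and $\neg x_u\vee\neg x_v$ for distinct $u,v$ that are adjacent or lie in the same block. It is unsatisfiable if $k>\alpha(G)$. A resolution refutation is \emph{regular} if no variable is resolved twice along a path. Lower bounds for this formula carry over to the encoding by a map from $\{1,\dots,k\}$ to $V$~\cite[Lemma~2.2]{regular}.

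Beame, Impagliazzo and Sabharwal~\cite{bis} prove a lower bound of roughly $\exp(n/d^6)$ for general resolution, and tight bounds for a class of exhaustive backtracking algorithms. Closest to our work is the paper of Atserias, Bonacina, de~Rezende, Lauria, Nordstr\"om and Razborov~\cite{regular}. For the block encoding of $k$-clique in $\G(n,n^{-2\xi/(k-1)})$, with $\xi>1$ and $k\le n^{1/4-\epsilon}$, they prove that regular resolution needs length $n^{\Omega(k/\xi^2)}$. They ask whether this holds for larger $k$. Pang~\cite{pang} extends their method to a somewhat stronger system. For fixed $p$, Pittel~\cite{pittel} places the cost of Chv\'atal's $f$-driven algorithms between $e^{(1/2-\epsilon)\Phi}$ and $e^{(1+\epsilon)\Phi}$, and Banderier, Hwang, Ravelomanana and Zacharovas~\cite{bhrz} give precise asymptotics for exhaustive search.

\medskip\noindent
\textbf{Our results.} Exhaustive search costs at most $e^{\Phi+O(L/p)}$ (Section~\ref{sec:upper}). We prove the following lower bounds.

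\begin{theorem}\label{thm:res}
There is an absolute constant $c_0$ such that, if $k$ is an integer with $L/q\le k\le n$, then w.h.p.\ every regular resolution refutation of $\IS(G,k)$ has length at least
\[
e^{\Phi}\left(\frac{L}{1-p}\right)^{-c_0k}.
\]
\end{theorem}

\begin{theorem}\label{thm:bb}
Let $\beta$ be an evaluation function, $k\ge L/q$ an integer, and $\Lambda\ge L/(1-p)$. Suppose that $\EE\,\beta(\G(\ell,p))\ge3k$ for some $\ell\le\Lambda/p$. Then w.h.p.\ every $\beta$-proof of $\alpha(G)\le k$ has at least $e^{\Phi}\Lambda^{-110k}$ lines.
\end{theorem}

For $p\le1/2$ the first moment method gives $\alpha(G)\le k_0:=\lceil2L/q\rceil$ w.h.p. For $k$ of this order, the upper and lower bounds match.

\begin{corollary}\label{cor:main}
Let $p\le1/2$. The following hold w.h.p., with absolute implied constants.
\begin{enumerate}
\item[(a)] For a given $k$ with $k_0<k\le\min\{\xi k_0,n\}$, the shortest regular refutation of $\IS(G,k)$ has length $\exp((1+O(\xi\ln L/L))\Phi)$.
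\item[(b)] If $d^\epsilon\ge2L$ and an evaluation function $\beta$ satisfies $\EE\,\beta(\G(\lfloor d^\epsilon/p\rfloor,p))\ge9L/p$, then the shortest $\beta$-proof of optimality has $\exp((1+O(\epsilon))\Phi)$ lines.
\item[(c)] For the Lov\'asz function $\vartheta$, the shortest $\vartheta$-proof of optimality has $\exp((1+O(\ln L/L))\Phi)$ lines.
\end{enumerate}
\end{corollary}

The random graph in (b) has independence number of order $\epsilon L/p$. So the hypothesis on $\beta$ fails only if $\beta$ alone approximates that number within a factor $O(1/\epsilon)$ on average. In particular, (b) applies to each fixed level of the sum-of-squares hierarchy, by~\cite{kpx} when $d$ is a large constant and by~\cite{sos} when $p=1/2$. Part (c) also covers every evaluation that is at least $\vartheta$, monotone or not. Examples are greedy clique covers, the linear relaxation with all clique inequalities, and the potential of~\cite{bcdp}.

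In the setting of~\cite{regular} with $\xi$ fixed, we obtain the constant in the exponent, and we extend the range of $k$ to every power of $n$ below~1.

\begin{corollary}\label{cor:clique}
Fix $\xi>1$ and $0\le\gamma<1$, and let $k=n^{\gamma+o(1)}$ tend to infinity. W.h.p., the shortest regular refutation of the block encoding of $k$-clique in $\G(n,n^{-2\xi/(k-1)})$ has length
\[
n^{((1-\gamma)^2+o(1))\,k/(4\xi)}.
\]
\end{corollary}

We make no claim about general resolution, or about reduction rules that add edges or vertices to the graph.

The proof follows a random path through a derivation and counts bottlenecks, as in~\cite{haken,regular}. The difficulty is that weakening lets a derivation forget chosen vertices, so the chosen vertices need not even form an independent set. We let the path forget too. It keeps only vertices on which the current line really depends, and each line admits few such sets. This step is a sunflower argument, in the spirit of Rossman's bound for monotone circuits~\cite{rossman}, and uses spread families as in~\cite{alwz}. We then show that the kept set remains well distributed among all independent sets, whatever is forgotten.

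\medskip\noindent
\textbf{Notations.} Put $b=\lceil1/p\rceil$. For $M,S\subseteq V$ and $j\ge0$, put
\[
R(M)=V\setminus N[M],\qquad r_j=n(1-p)^j,\qquad \sigma_S(M)=\frac{|S\cap R(M)|}{r_{|M|}},\qquad F(j)=\prod_{i=0}^{j-1}pr_i.
\]
Note that $\ln F(j)=jL-q\binom j2$ and $\ln n=L+\ln(1/p)\le L/p$.

\section{Exhaustive search: the upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
W.h.p., $G$ has a $\beta$-proof of optimality with at most $e^{\Phi+5L/p}$ lines, for every evaluation function $\beta$. W.h.p., every unsatisfiable formula $\IS(G,k)$ has a regular refutation of at most that length.
\end{proposition}

\begin{proof}
For $j\ge1$ we have $\ln F(j)\le L+(j-1)L-q(j-1)^2/2\le L+\Phi$. So the number $Z$ of independent sets satisfies
\[
\EE Z\le\sum_{j\ge0}\frac{F(j)}{p^j\,j!}\le e^{\Phi+L+1/p}\le e^{\Phi+2L/p},
\]
and $Z\le e^{\Phi+3L/p}$ w.h.p. Branching until no candidate remains gives a $\beta$-proof. Querying the variables in order until a clause is falsified gives a regular refutation. Each of these trees has at most $(2n+1)Z$ nodes.
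\end{proof}

\section{Associating partial solutions with the lines of a derivation}\label{sec:basic}

Let $\Lambda\ge L/(1-p)$ and let $k\ge L/q$ be an integer. All our lower bounds have the form $e^\Phi\Lambda^{-ck}$ with $c\ge108$. Such a bound is at most~1 unless
\begin{equation}\label{eq:standing}
d\ge\Lambda^{112}\quad\text{and}\quad k\le L^2/p.
\end{equation}
We assume~\eqref{eq:standing} in the rest of this section and in the proofs of Theorems~\ref{thm:res} and~\ref{thm:bb}. Put $\eta=\Lambda^{-12}$, and let $m$ be the largest integer with $pr_m\ge\Lambda^{110}$. From $1\le q/p\le1+q\le\ln\Lambda$ we get
\begin{equation}\label{eq:easy}
n\le e^{L/p}\le\Lambda^k,\qquad kp\ge112,\qquad (1-p)^{-b}\le\Big(\frac{L}{1-p}\Big)^2\le\Lambda^2.
\end{equation}
It follows that $b\le m$ and $m+b+1\le L/q\le L/p$. We shall often use that $V$ has at most $(ed/L)^{L/p}\le e^{L^2/p}$ subsets of size at most $L/p$.

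\subsection{Properties of the random graph}

\begin{lemma}\label{lem:random}
W.h.p.\ $G$ has the following properties.
\begin{enumerate}
\item[(i)] $|R(M)|\le(1+\eta)r_{|M|}$ whenever $|M|\le m$.
\item[(ii)] If $|X|\ge\Lambda^{100}/p$, then at most $\eta^3|X|$ vertices of $X$ have more than $(1+\eta)p|X|$ neighbours in $X$.
\item[(iii)] Let $\ell\ge1$ and $h=\lceil2\eta^{-2}(1-p)^{-\ell}\rceil$. Let $K$ be a set with $|K|+\ell\le m$, and let $Q_1,\dots,Q_h$ be $\ell$-sets, each disjoint from $K$, such that
\begin{equation}\label{eq:overlap}
\frac1{h^2}\sum_{i,j}(1-p)^{-|Q_i\cap Q_j|}\le1+\eta^2.
\end{equation}
Then $\frac1h\sum_i\sigma_S(K\cup Q_i)\le\sigma_S(K)+4\eta$ for every $S\subseteq V$.
\item[(iv)] For $1\le u\le b$, every $u$-set spans fewer than $2Lu$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $|R(M)|$ is binomial with mean at most $r_{|M|}$. By Chernoff's inequality a given $M$ fails with probability at most $\exp(-\eta^2r_m/3)\le e^{-2L^2/p}$.

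(ii) Fix $Y\subseteq X$ with $|X|=x$ and $|Y|>\eta^3x$. The sum of the degrees in $G[X]$ of the vertices of $Y$ is a sum of independent variables in $[0,2]$, with mean at most $px|Y|$. It exceeds $(1+\eta)px|Y|$ with probability at most $\exp(-\eta^5px^2/6)\le e^{-3Lx}$. There are at most $(2en/x)^x\le e^{Lx}$ pairs $(X,Y)$. Now sum over $x\ge\Lambda^{100}/p$.

(iii) Fix $K,Q_1,\dots,Q_h$ and write $r=r_{|K|}$. Then $r\ge(1-p)^{-\ell}r_m\ge h\Lambda^{86}/(3p)$. Define
\[
Y_u=\frac{|\{i:u\in R(K\cup Q_i)\}|}{h(1-p)^\ell},
\]
which vanishes outside $R(K)$. The set $K\cup\bigcup_iQ_i$ has at most $hm\le\eta n$ vertices, and the $Y_u$ with $u$ outside it are independent. Conditionally on $u\in R(K)$, each of these has mean~1 and, by~\eqref{eq:overlap}, variance at most $\eta^2$. So $\min\{Y_u,1\}$ has conditional mean at least $1-\eta$, and the sum of these minima has mean between $(1-2\eta)r$ and $r$. By Chernoff's inequality,
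\[
\sum_u\min\{Y_u,1\}\ge(1-3\eta)r
\]
except with probability $\exp(-\eta^2r/2)\le e^{-4hL^2/p}$. For each $\ell$ there are at most $e^{2hL^2/p}$ choices of the sets, so w.h.p.\ this holds for all choices.

By (i), $\sum_uY_u\le(1+\eta)r$, and therefore $\sum_u\max\{Y_u-1,0\}\le4\eta r$. Hence every $S$ satisfies $\sum_{u\in S}Y_u\le|S\cap R(K)|+4\eta r$. Dividing by $r$ gives the claim.

(iv) Since $pu\le2$ and $L$ is large, the failure probability is at most
\[
\sum_{u\le b}\left(\frac{en}u\Big(\frac{epu}{4L}\Big)^{2L}\right)^u\le\sum_{u\le b}(u/n)^u=O(1/n).\qedhere
\]
\end{proof}

\subsection{Tight sets}

Call a set $M$ with $|M|\le m$ \emph{tight for $S$} if $\sigma_S(K)<\sigma_S(M)-4\eta$ for every $K\subseteq M$ with $|M\setminus K|\ge b$.

\begin{lemma}\label{lem:tight}
If (iii) holds, every $S\subseteq V$ has at most $\Lambda^{31k}$ tight sets.
\end{lemma}

\begin{proof}
Classify the tight sets by $|M|$ and $|S\cap R(M)|$. There are at most $(n+1)^2\le\Lambda^{3k}$ classes. Let $\F$ be a non-empty class. Put $\kappa=\Lambda^{26}$ and $\F_K=\{M\in\F:K\subseteq M\}$, and choose $K$ to maximize $\kappa^{|K|}|\F_K|$. Let $Q=M\setminus K$ for a uniformly random $M\in\F_K$, and let $\ell=|Q|$. By maximality, $\PP(U\subseteq Q)\le\kappa^{-|U|}$ for every $U$. So, for an independent copy $Q'$,
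\[
\EE\,(1-p)^{-|Q\cap Q'|}=\EE\sum_{U\subseteq Q\cap Q'}\Big(\frac p{1-p}\Big)^{|U|}\le\Big(1+\frac p{(1-p)\kappa}\Big)^\ell\le e^{\Lambda/\kappa}\le1+\frac{\eta^2}2.
\]

Suppose that $\ell\ge b$, and draw $h$ independent copies of $Q$. The diagonal terms contribute at most $\eta^2/2$ to the left side of~\eqref{eq:overlap}, so some outcome satisfies~\eqref{eq:overlap}. All members of $\F$ have the same value of $\sigma_S$. By (iii) this value is at most $\sigma_S(K)+4\eta$, which contradicts tightness.

Thus $\ell<1/p$. By maximality and~\eqref{eq:easy}, $|\F|\le\kappa^{|K|}\binom n\ell\le\Lambda^{26k}(ed)^{1/p}\le\Lambda^{28k}$.
\end{proof}

\subsection{The basic theorem}

A \emph{path} in a derivation starts at the last line and repeatedly moves to a premise. The value of $t$ never increases along a path.

Fix a number $T$. Consider a stretch of consecutive lines of a path, and let $t$ be the value on the last of them. The stretch is \emph{heavy} if there are sets $M$ and $X\subseteq R(M)$ such that $|M|\le m$, the set $X$ is contained in the vertex set of every line of the stretch, and
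\[
|X|>\frac tT\,r_{|M|}.
\]
A path is \emph{heavy} if it is covered by at most $k/b+1$ heavy stretches. The next theorem does not require the lines to be true statements. This will matter in Section~\ref{sec:res}.

\begin{theorem}\label{thm:basic}
Let $G$ satisfy (i)--(iii), and let $2k\le T\le\Lambda^5/p$. Consider a derivation whose last line is $(V,T-k)$. Suppose that every heavy path ends in a line $(S,t)$ that is not initial and has
\[
t\ge\max\{T-2k,\;T/\Lambda^4\}.
\]
Then the derivation has at least $e^\Phi\Lambda^{-108k}$ lines.
\end{theorem}

\begin{proof}
We build a random heavy path in rounds, each of which is one heavy stretch. Put $\delta=\Lambda^{-6}$. A round starts at a line $(S,t)$ with an independent set $M$ of size $j\le m-b$ such that
\begin{equation}\label{eq:inv}
\sigma_S(M)\ge(1+\delta)\,t/T.
\end{equation}
The first round starts at the last line with $M=\emptyset$. There~\eqref{eq:inv} holds because $k/T\ge\Lambda^{-5}$. Each round will lower $t$ by at least $b$. By the hypothesis, at most $k/b$ rounds can then be completed, so the limit on the number of stretches is never exceeded.

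\smallskip\noindent\emph{One round.}
Start with $X=S\cap R(M)$ and $B=\emptyset$. Put $x=r_{j+b}/\Lambda^4$ and $w=\lfloor\eta px\rfloor$. Then $x\ge\Lambda^{106}/p$ and $w\ge pr_j/\Lambda^{19}$. Draw a counter uniformly from $\{1,\dots,w\}$, and move as follows.
\begin{itemize}
\item At a weakening, go to the premise.
\item At a splitting, go to a premise $(S_i,t_i)$ with $X\cap S_i\ne\emptyset$ and $|X\cap S_i|\ge(t_i/t)|X|$. One exists by averaging. Replace $X$ by $X\cap S_i$.
\item At a branching on $v\notin X$, go to $(S\setminus\{v\},t)$.
\item At a branching on $v\in X$, decrease the counter. If it is still positive, \emph{reject} $v$: delete it from $X$ and go to $(S\setminus\{v\},t)$. Otherwise \emph{accept} $v$: add it to $B$, delete $N[v]$ from $X$, go to $(S\setminus N[v],t-1)$, and draw a new counter.
\end{itemize}
We also \emph{clean} $X$, which means deleting its vertices with more than $(1+\eta)p|X|$ neighbours in $X$. We clean at the start of the round, and whenever $|X|$ falls below $1-\eta$ times its value just before the previous cleaning. The round ends when $|B|=b$. All choices other than the counters are made by a fixed rule.

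During the round $M\cup B$ is independent, $X$ only shrinks, and $X\subseteq S\cap R(M\cup B)$ for the current line $(S,t)$. Define the \emph{load}
\[
\lambda=\frac{T|X|}{t\,r_{j+|B|}},
\]
read as $\infty$ if $t=0$ and $X\neq\emptyset$. As long as $\lambda>1$, the path is heavy. Then the current line is not initial, $t\ge T/\Lambda^4$, and $|X|\ge x$. We check by induction that $\lambda$ stays above~1.

Weakenings, splittings and branchings outside $X$ do not lower $\lambda$. There are at most $1+L/\eta$ cleanings, because $x\le|X|\le n$. By (ii), together they multiply $\lambda$ by at least $1-\eta^3(1+L/\eta)\ge1-\eta$. They also ensure that, at each branching, $G[X]$ has maximum degree at most $(1+3\eta)p|X|$.

The rejections that precede one acceptance multiply $\lambda$ by at least $1-w/x\ge1-\eta p$. The acceptance leaves at least a fraction
\[
1-p-3\eta p-1/x\ge(1-p)(1-4\eta p\Lambda)
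\]
of $X$. It also multiplies $r_{j+|B|}$ by $1-p$ and lowers $t$ by~1. So an acceptance and its rejections together multiply $\lambda$ by at least
\[
(1-\eta p)(1-4\eta p\Lambda)(1+1/T)\ge1+p\Lambda^{-5}/2.
\]
Hence $\lambda\ge(1+\delta)(1-\eta)^2>1$ throughout. The path never reaches an initial line and the derivation is finite, so the round is completed. At its end $\lambda\ge(1+\delta)(1-\eta)(1+\Lambda^{-5}/2)\ge1+2\delta$.

\smallskip\noindent\emph{Forgetting.}
The line $(S,t)$ that ends the round thus has $\sigma_S(M\cup B)\ge(1+2\delta)t/T$. Start from $M\cup B$. While the current set is not tight for $S$, delete at least $b$ of its vertices in a way that lowers $\sigma_S$ by at most $4\eta$. This happens at most $m/b\le L$ times, and $4\eta L\le\Lambda^{-10}\le\delta t/T$. We obtain a new independent set $M$ that is tight for $S$ and satisfies~\eqref{eq:inv}.

If $|M|\le m-b$ we start another round, and otherwise we stop. The number of rounds is bounded, so we always stop. The final set $M^*$ has $m-b<|M^*|\le m$ and is tight for the vertex set of some line.

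\smallskip\noindent\emph{The distribution of $M^*$.}
Given the earlier rounds, the set $B$ determines the $b$ counters used in a round. Indeed, a rejected vertex does not return to $X$ during the round, so a branching on $v\in X$ is an acceptance exactly when $v\in B$. Each value of $B$ therefore has conditional probability at most
\begin{equation}\label{eq:prob}
w^{-b}\le\Lambda^{19b}\,\frac{F(j)}{F(j+b)}.
\end{equation}

Let $B_i$ and $M_i$ be the sets produced in round $i$, with $M_0=\emptyset$. Fix the number $s$ of rounds and the sizes $j_i=|M_i|$. Round $i$ forgets $f_i=j_{i-1}+b-j_i$ vertices, and $\sum_i f_i\le sb\le k$. Writing the $f_i$ in unary shows that there are at most $2^{2k+1}\le8^k$ ways to fix these numbers.

Now fix $M_s$ and count the possible histories backwards. The set $M_{i-1}\cup B_i$ is independent and consists of $M_i$ and $f_i$ further vertices. By (i), given $M_i$, the number of choices for it is at most
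\[
\frac1{f_i!}\prod_{j=j_i}^{j_{i-1}+b-1}2r_j=\frac{(2/p)^{f_i}}{f_i!}\cdot\frac{F(j_{i-1}+b)}{F(j_i)}\le e^{2b}\,\frac{F(j_{i-1}+b)}{F(j_i)}.
\]
There are then at most $\binom mb\le(eL)^b$ choices for $B_i$, and $B_i$ determines $M_{i-1}$. Multiply these counts by the probabilities~\eqref{eq:prob}. The values of $F$ telescope, and so every set $M$ satisfies
\[
\PP(M^*=M)\le\frac{(8e^3L\Lambda^{19})^k}{F(|M|)}\le\frac{\Lambda^{21k}}{F(|M|)}.
\]

For $m-b<j\le m$, the number $L-qj=\ln(pr_j)$ lies between 0 and $\min\{L,112\ln\Lambda\}$. Hence
\[
\ln F(j)\ge\Phi-\frac{(L-qj)^2}{2q}\ge\Phi-56k\ln\Lambda.
\]
So $M^*$ takes at least $e^\Phi\Lambda^{-77k}$ values. By Lemma~\ref{lem:tight}, one line accounts for at most $\Lambda^{31k}$ of them.
\end{proof}

\section{Branch-and-bound with a general evaluation}

We first show that an evaluation which is poor on average is poor on every large subproblem, however that subproblem is chosen.

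\begin{lemma}\label{lem:beta}
Under the hypotheses of Theorem~\ref{thm:bb} and~\eqref{eq:standing}, w.h.p.\ every set $S$ of at least $s=\lceil\Lambda^8/p\rceil$ vertices has $\beta(G[S])\ge k+1$.
\end{lemma}

\begin{proof}
We use the Bernstein form of the bounded differences inequality~\cite{mcdiarmid}. If $f$ is a function of $N$ independent Bernoulli variables of parameter $p$, and changing one variable changes $f$ by at most $c$, then
\[
\PP(f\le\EE f-z)\le\exp\left(-\frac{z^2}{2Npc^2+2cz/3}\right).
\]
By monotonicity we may take $|S|=s$. Let $f$ be the average of $\beta(G[U])$ over the $\ell$-subsets $U$ of $S$. Then $f\le\beta(G[S])$ and $\EE f\ge3k$. Changing the adjacency of a pair $uv$ in a graph $H$ changes $\beta$ by at most~1, since both values lie in $[\beta(H-v),\beta(H-v)+1]$. So we can take $c=(\ell/s)^2$, $N\le s^2/2$ and $z=k$. Using $\ell\le\Lambda/p$ and $k\ge1/p$, we get
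\[
\PP(f\le2k)\le\exp\left(-\frac{k(ps)^2}{2\Lambda^4}\right)\le e^{-\Lambda^4s/2}.
\]
There are at most $e^{Ls}$ sets $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
We apply Theorem~\ref{thm:basic} with $T=2k$. Let a heavy path end in $(S,t)$. Then $|S|>tr_m/(2k)\ge5Lt$. The line is true, so (iv) and Tur\'an's theorem give
\[
t\ge\alpha(G[S])\ge\frac{\min\{|S|,b\}}{5L}.
\]
It follows that $t\ge b/(5L)\ge2k/\Lambda^4$. Consequently $|S|>r_m/\Lambda^4$, and Lemma~\ref{lem:beta} gives $\beta(G[S])\ge k+1\ge t+1$. So the line is not initial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}(b) and (c)]
One weakening turns a proof of optimality into a proof of $\alpha(G)\le k_0$. Part (b) follows from Proposition~\ref{prop:upper} and from Theorem~\ref{thm:bb} with $k=k_0$ and $\Lambda=d^\epsilon$.

It is standard that $\vartheta$ is an evaluation function. For (c) we take $d^\epsilon=L^3$, and it suffices to show that $\EE\,\vartheta(\G(\ell,p))=\Omega(\sqrt{\ell/p})$ for $1/\ell\le p\le1/2$. Estimates of this kind are known~\cite{coja}. We give a short proof, using Grothendieck's inequality as in~\cite{gv}.

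Let $A$ be the adjacency matrix and $J$ the all-ones matrix. By Bernstein's inequality and a union bound, with probability at least $1/2$ we have $y^\top(A-pJ)z=O(\ell\sqrt{\ell p})$ for all $y,z\in\{-1,1\}^\ell$. Grothendieck's inequality and semidefinite duality then give a diagonal matrix $\Delta\succeq A-pJ$ of trace $O(\ell\sqrt{\ell p})$. The matrix $Y=\Delta-A+J$ vanishes on the edges and satisfies $Y\succeq(1-p)J$. Hence $\vartheta\ge\mathbf1^\top Y\mathbf1/\operatorname{tr}Y=\Omega(\sqrt{\ell/p})$.
\end{proof}

\section{Regular resolution}\label{sec:res}

A branch of a refutation of $\IS(G,k)$ closes as soon as one block runs out of candidates. In a sparse graph the blocks are small, so this can happen while most candidates survive. We protect threatened blocks by reserving a vertex in each, and show that a heavy path needs few reservations.

In this section $\Lambda=(L/(1-p))^{50}$, $D=\lceil L^{12}\rceil$ and $a=\lceil20L\rceil$. We assume~\eqref{eq:standing}. Each block then has between $d/(2L^2)$ and $d$ vertices.

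\subsection{Lists}

We speak of the \emph{sparse case} when $p\le D^{-4}$, and of the \emph{dense case} otherwise. In the sparse case, a \emph{list} is a $D$-subset of a block such that all its vertices have degree at most $d^{12}$ and no vertex of $G$ has $a$ or more neighbours in it. In the dense case a list is a single vertex, and we note that $b\le D^4\le\Lambda$.

\begin{lemma}\label{lem:transversal}
In the sparse case, assume (iv), and consider lists in distinct blocks with at most $b$ vertices in total. Then some independent set contains one vertex of each list.
\end{lemma}

\begin{proof}
By (iv), in every non-empty subfamily some list sends fewer than $4LD$ edges to the others. So we can order the lists so that each sends fewer than $4LD$ edges to earlier ones. Mark their vertices independently with probability $D^{-2/3}$. Say that a list \emph{fails} if each of its marked vertices has a marked neighbour in an earlier list.

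A list has at least $L^4/2$ marked vertices except with probability $e^{-L^4/8}$. Suppose that it has this many and fails. No vertex has $a$ neighbours in the list, so there are $g=\lceil L^2\rceil$ disjoint edges from it to earlier lists with all their ends marked. This has probability at most $(4LD\cdot D^{-4/3})^g\le e^{-L^2}$.

So a list fails with probability at most $2e^{-L^2}$. By the degree condition, this event shares variables with at most $2Dd^{24}\le d^{25}$ others. Since $e\cdot2e^{-L^2}(d^{25}+1)<1$, the Lov\'asz local lemma gives a marking in which no list fails. From each list choose a marked vertex with no marked neighbour in an earlier list.
\end{proof}

\begin{lemma}\label{lem:lists}
W.h.p.\ $G$ has the following properties.
\begin{enumerate}
\item[(v)] There is an independent set $P_0$ with $|P_0|\le b/2$ such that every block missing $P_0$ has a list inside $R(P_0)$.
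\item[(vi)] If $|Z|\le m+b+1$, then every family of at least $b/\Lambda$ blocks contains at least $r_{|Z|}/\Lambda^2$ disjoint lists inside $R(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
W.h.p.\ $G$ has at most $nd$ edges, and hence at most $2n/d^{11}$ vertices of degree above $d^{12}$. In the sparse case we shall use $D\le p^{-1/4}$ and $n\le p^{-(L+1)}$.

(v) In the dense case take $P_0=\emptyset$. In the sparse case, fix four disjoint $D$-sets in each block. The probability that some vertex has $a$ neighbours in one of them is at most $4n^2(Dp)^a=o(1)$. Moreover, w.h.p.\ any $u$ blocks with $1\le u\le4n/d^{11}$ span fewer than $2u$ edges. Indeed, the union bound gives $\sum_u(2d^6u/n)^u$, which is either an empty sum or $O(d^6/n)=o(1)$.

Start with the $u_0\le2n/d^{11}$ blocks that contain a vertex of degree above $d^{12}$. If $u_0=0$, take $P_0=\emptyset$. Otherwise, repeatedly add a block that sends at least four edges to the current family. Fewer than $u_0$ blocks are added, since otherwise $2u_0$ blocks would span at least $4u_0$ edges.

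In every non-empty subfamily, some block sends at most three edges to the others. So we can greedily choose an independent set $P_0$ with one vertex in each block of the family, and $|P_0|\le4n/d^{11}\le b/2$. Any other block has at most three vertices in $N[P_0]$. One of its four $D$-sets is therefore a list inside $R(P_0)$.

(vi) Write $r=r_{|Z|}\ge\Lambda^{107}/p$. The blocks of the family have at least $n/(4L^2\Lambda)$ vertices outside $Z$. So they contain at least $r/(8L^2\Lambda)$ vertices of $R(Z)$, except with probability $\exp(-r/(32L^2\Lambda))\le e^{-3L^2/p}$. There are at most $2^ke^{L^2/p}\le e^{2L^2/p}$ choices of the family and of $Z$. This settles the dense case.

In the sparse case, fix $Z$ and expose the edges that meet it. Cut each $R(Z)\cap V_i$ into $D$-sets by a fixed rule, discarding fewer than $D$ vertices per block. Call one of these sets \emph{spoilt} if some vertex, necessarily outside $Z$, has $a$ neighbours in it. Let $u=\lceil2L/p\rceil$. Spoiling $u$ of the sets requires at least $au/2$ unexposed edges, and so has probability at most
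\[
(n^2D^ap^{a/2})^u\le(n^2p^{a/4})^u\le e^{-2Lu}\le e^{-4L^2/p}.
\]
W.h.p.\ this happens for no $Z$. The number of disjoint lists in the family is then at least
\[
\frac r{8L^2\Lambda D}-k-u-\frac{2n}{d^{11}}\ge\frac r{\Lambda^2}.\qedhere
\]
\end{proof}

\subsection{From a refutation to a derivation}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Assume (i)--(vi). Take a regular refutation of length $N$ in which every clause is used to derive the empty clause. For a clause $C$ of the refutation, let
\[
\mathrm{In}(C)=\{v:\neg x_v\in C\},\qquad \mathrm{Out}(C)=\{v:x_v\in C\}.
\]
A block is \emph{live at $C$} if its block clause is $C$ or is used in the derivation of $C$. Let $S_C$ be obtained from $R(\mathrm{In}(C))$ by deleting the vertices of $\mathrm{Out}(C)$ that lie in live blocks.

Suppose that $C$ is obtained by resolving $C_0\ni x_v$ with $C_1\ni\neg x_v$. Every block live at $C_0$ or $C_1$ is live at $C$. Therefore
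\begin{equation}\label{eq:children}
S_{C_0}\supseteq S_C\setminus\{v\},\qquad S_{C_1}\supseteq S_C\setminus N[v],
\end{equation}
and $S_{C_0}\supseteq S_C$ if the block of $v$ is not live at $C$.

Regularity is used once, much as in~\cite{regular}: \emph{the block of $v$ is not live at $C_1$}. Otherwise the literal $x_v$, which cannot be resolved between the block clause and $C_1$, would belong to $C_1$. It would then belong to $C$ and would have to be resolved a second time.

\smallskip\noindent\emph{Positions.}
A \emph{position} is a triple $(C,W,P)$ with $P\subseteq W\subseteq V$ and $|W|\le b$ such that:
\begin{enumerate}
\item[(A)] $\mathrm{In}(C)\cup P$ is independent, and $\mathrm{In}(C)$ has at most one vertex in each block and none in a live block;
\item[(B)] no vertex of $P$ in a live block belongs to $\mathrm{Out}(C)$;
\item[(C)] every live block missing $P$ has a list inside $S_C\cap R(W)$.
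\end{enumerate}
The set $P$ holds the reserved vertices. By (v), the empty clause with $W=P=P_0$ is a position. The clause of a position is never a clause of $\IS(G,k)$, because (A) excludes the negative clauses, while (B) and (C) exclude the block clauses.

Put $T=\Lambda^5/p$. Give each position a line labelled
\[
\big(S_C\cup N[W],\ \ T-2k+\text{number of blocks live at }C\big).
\]
Let $v,C_0,C_1$ be as above. We derive this line according to three cases.

\emph{Case 1: $v\notin S_C\cap R(W)$, or the block of $v$ is not live.} If $v\in P$ and its block is live, the line is a weakening of that of $(C_1,W,P)$. Otherwise it is a weakening of that of $(C_0,W,P)$. Indeed, by~\eqref{eq:children} and the remark after it, $S_C$ loses only vertices of $N[W]$ in either move. This also preserves (C). Conditions (A) and (B) persist because $v$ can enter $\mathrm{In}$ only if it is reserved, in which case its block ceases to be live, and a reserved vertex of a live block never enters $\mathrm{Out}$.

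\emph{Case 2: Case 1 does not apply, and every live block missing $P$ has a list inside $S_C\cap R(W\cup\{v\})$.} Here $v\notin P$, and $v$ has no neighbour in $\mathrm{In}(C)\cup P$. So both $(C_0,W,P)$ and $(C_1,W,P)$ are positions, and the second has fewer live blocks than $C$. By~\eqref{eq:children}, the line follows from theirs by two weakenings and a branching on $v$.

\emph{Case 3: neither of the above.} Put $W'=W\cup\{v\}$. In the sparse case, repeat the following as long as possible. Take a live block that misses $P$, has not yet been treated, and has no list inside $S_C\cap R(W')$. \emph{Treat} it by adding to $W'$ one of its lists inside $S_C\cap R(W)$, which exists by (C).

If $|W'|\le b$ at the end, Lemma~\ref{lem:transversal} gives an independent set $P'$ with one vertex in each added list. Since $P'\subseteq S_C\cap R(W)$, the triple $(C,W',P\cup P')$ is a position, and our line is a weakening of its line. If $|W'|>b$, we declare the line initial. In the dense case we always declare it initial, and we count as treated one block with no list inside $S_C\cap R(W')$.

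Each move passes to an earlier clause or enlarges $W$. So the positions reachable from the starting one give a derivation, and one more weakening makes its last line $(V,T-k)$. Every line has $t\ge T-2k\ge T/\Lambda^4$. There are at most $(2ed)^{2/p}\le\Lambda^{3k}$ pairs $(W,P)$, so the derivation has at most $N\Lambda^{4k}$ lines.

\smallskip\noindent\emph{No heavy path ends in an initial line.}
Suppose that one does. The blocks treated along it are distinct. In the sparse case, the set $W'$ grows along the path from size at most $b/2$ to size more than $b$, by at most $D+1$ per treated block. So at least $g=\lfloor b/(2D+2)\rfloor+1$ blocks are treated. In the dense case put $g=1$.

Let $W^*$ be the value of $W'$ when the $g$-th treated block is found to have no list. Then $|W^*|\le b+1$, and $W^*$ contains all the earlier sets $W$ and $W'$. The path is covered by at most $L^2+1$ heavy stretches. In one of them, at least $g/(L^2+1)$ of the first $g$ blocks are treated, and at least one. In both cases this is at least $b/\Lambda$ blocks.

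Let $M$ and $X$ witness that this stretch is heavy, and put $Z=M\cup W^*$. When any of these blocks is treated, we have $X\subseteq S_C\cup N[W]$ and $W\subseteq W'\subseteq W^*$. Hence $X\cap R(Z)\subseteq S_C\cap R(W')$, and the block has no list inside $X\cap R(Z)$. Each of the disjoint lists provided by (vi) thus contains a vertex outside $X$, so
\[
|R(M)\setminus X|\ge r_{|Z|}/\Lambda^2\ge r_{|M|}/\Lambda^3.
\]
On the other hand, heaviness and (i) give
\[
|R(M)\setminus X|<(\eta+2k/T)\,r_{|M|}\le(\Lambda^{-12}+2L^2\Lambda^{-5})\,r_{|M|},
\]
a contradiction.

Theorem~\ref{thm:basic} now yields $N\ge e^\Phi\Lambda^{-112k}$, which is the claim with $c_0=5600$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:main}(a) and~\ref{cor:clique}]
Corollary~\ref{cor:main}(a) is immediate from Theorem~\ref{thm:res} and Proposition~\ref{prop:upper}.

In Corollary~\ref{cor:clique}, the expected number of $k$-cliques is $\binom nkn^{-\xi k}=o(1)$, so the formula is unsatisfiable w.h.p. It equals $\IS(G,k)$ for the complementary graph $G$, which has $q=2\xi\ln n/(k-1)$ and $p=\Theta(\min\{q,1\})$. Hence
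\[
L=(1-\gamma+o(1))\ln n,\qquad k\ge L/q,\qquad \Phi=((1-\gamma)^2+o(1))\,\frac{k\ln n}{4\xi}.
\]
The error terms in the exponents of Theorem~\ref{thm:res} and Proposition~\ref{prop:upper} are $O(k\ln L+kq)=o(k\ln n)$.
\end{proof}

\end{document}
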